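# Partitioning Is the Hard Part of Multi-agent, Multi-target Planning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams that cannot communicate usually divide their targets first and plan for each agent afterwards. This work studies the cost of that division for $m$ agents and $k$ targets in a Markov decision process (MDP). We prove that minimizing the largest expected cover time over all partitions is NP-hard to approximate within $(1-\alpha)m$, for every $m\ge2$ and $\alpha>0$. When the initial state is quick to return to, this is tight: no efficient algorithm has a better guarantee than giving every target to one agent. No polylogarithmic approximation exists unless P = NP. We then show that the difficulty disappears when the partition is dropped. A polynomial-time algorithm computes one randomized policy, which the agents run independently. For $m\le k$, their expected joint cover time is $O(\log^3k)$ times the sum of the return time and the optimum of a fully communicating team. Without the computational constraint, the best possible factor is $\Theta(\log k)$.

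## I. Introduction

Vehicles that survey an ocean or a planetary surface move unpredictably and often cannot exchange messages. Nawaz and Ornik [1] model such a mission as an MDP in which $m$ agents must visit $k$ targets in minimal expected time. They replace the joint problem by a decoupled one, which partitions the targets so that the largest single-agent expected cover time is minimal. They observe that this problem is NP-hard and give a heuristic with optimality conditions for clustered targets. They leave open how suboptimal such heuristics are, how partitioning compares with joint optimization, and how the cover time falls as agents are added.

The deterministic case suggests optimistic answers. Cutting a near-optimal tour into $m$ pieces [2], [3] gives a partition within a constant factor of the optimum plus the time needed to return to the initial state.

Our main result is that nothing of this kind survives stochastic transitions. It is NP-hard to distinguish MDPs in which some partition gives a nearly perfect $m$-fold speed-up from MDPs in which every partition is nearly as slow as one agent. This holds even when every state is at most three steps from the initial state. The resulting threshold $m$ is tight, including its leading constant, for MDPs with short return time.

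The closest earlier lower bounds are of a different kind. Exact optimization of the cover time is PSPACE-complete for certain controlled walks [4]. Submodular load balancing has polynomial lower bounds, but for a function accessed through an oracle [5]. Gap satisfiability has been encoded in an MDP to show that minimizing the entropy of the state distribution is hard [6]. Our reduction attaches a system of partitions to the labels of a two-prover game, an idea from the hardness of set cover [7], [8]. Its analysis uses the standard list-size bound for Hadamard codes. We add a controlled coupon-collecting process that converts the value of the game into the speed-up of the best partition.

Our second result concerns the joint problem, in which any agent may visit any target. Jonáš et al. [9] study teams in which one agent must reach a goal. They prove hardness of exact optimization, show that the benefit of coordination is unbounded in their model, and give an algorithm for autonomous agents without an optimality guarantee. Covering by independent uncontrolled walks is studied in [10]. We give independent controlled agents a guarantee against fully communicating teams, with no polynomial loss in $m$. The algorithm combines repeated halving, as in the cycle-cover heuristic of Frieze, Galbiati and Maffioli [11], with the Dirichlet-form expression for the capacity of a non-reversible chain [12].

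Sections II and III give the background and the two problems. Section IV proves the hardness of partitioning. Section V presents the algorithm for the joint problem, and Section VI determines the value of communication. Section VII lists the remaining questions.

## II. Preliminaries

We write $|S|$ for the cardinality of $S$, $\mathbf 1[\cdot]$ for an indicator, and $\mathbb F_q$ for the field with $q$ elements. The logarithm $\log$ has base two.

### A. Markov Decision Process

**Definition 1.** An *MDP* $\mathcal M=(S,A,\mathcal T)$ consists of finite sets of states and actions, and probabilities $\mathcal T(s,a,s')$ of moving from $s$ to $s'$ in one time step under action $a$.

An MDP is given as an explicit table of rational numbers. Policies may be randomized and may depend on the history. When we list only some actions at a state, the remaining actions duplicate a listed one.

### B. Cover Time

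Let $w(s,s')$ be the minimal expected time to reach $s'$ from $s$. When finite, these values and stationary policies attaining them can be computed by linear programming [13].

**Definition 2.** For an initial state $s_0$ and $P\subseteq S$, the *cover time* $C^P$ is the first time by which every state of $P$ has been visited. We write $D(P)=\min_\pi\mathbb E^\pi[C^P]$.

### C. Two-prover Games

**Definition 3.** A *game* consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, an alphabet $\Sigma$, and a relation $\Phi_e\subseteq\Sigma^2$ for each edge $e$. The endpoints of $e$ are $x_e\in X$ and $y_e\in Y$. A labeling $(a_x)_{x\in X},(b_y)_{y\in Y}$ satisfies $e$ if $(a_{x_e},b_{y_e})\in\Phi_e$. The *value* is the largest fraction of edges satisfied by a labeling, and the *size* is $n=|E||\Sigma|$.

We use two known results.

- **(G1)** For every $c>0$, it is NP-hard to distinguish games of value 1 from games of value at most $(\log n)^{-c}$ [14, Corollary 1.4].
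- **(G2)** For every integer $t\ge1$, a formula of length $\ell$ can be mapped in time $\ell^{O(t)}$ to a game whose value is 1 if the formula is satisfiable and at most $2^{-t}$ otherwise [15], [16].

Let $\Sigma_x$ be the set of labels $a$ such that every edge $e$ at $x$ has some $b$ with $(a,b)\in\Phi_e$. A labeling that satisfies all edges has $a_x\in\Sigma_x$. If some $\Sigma_x$ is empty, the value is evidently below 1. We may therefore assume that every $\Sigma_x$ is nonempty.

## III. Problem Formulation

All $m$ agents start at $s_0$, and their transitions are independent given their actions. The target set $\mathcal V\subseteq S\setminus\{s_0\}$ has $k\ge2$ elements. We keep the standing assumption of [1].

**Assumption 1.** Some stationary policy induces an irreducible Markov chain on $S$.

In particular, the *return time* $\Delta=\max_s w(s,s_0)$ is finite. The first problem is Problem 2 of [1].

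**Problem 1.** Find a partition $\{P_1,\dots,P_m\}$ of $\mathcal V$, with empty parts allowed, whose *cost* $\max_iD(P_i)$ is minimal.

We denote the minimal cost by $D_m$. Problem 1 has a trivial approximate solution.

**Proposition 1.** *We have $D_1\le mD_m+(m-1)\Delta$. If $k\ge m\Delta/\alpha$, then assigning all targets to one agent costs at most $(1+\alpha)mD_m$.*

*Proof.* One agent can cover the parts of an optimal partition in turn, returning to $s_0$ between them. The second claim follows from $D_m\ge k/m\ge\Delta/\alpha$. ∎

For the joint problem, call a team policy *coordinated* if actions may depend on the history of all agents. Call it *independent* if each agent uses only its own history and its own random choices. Let $\tau_v$ be the first time at which some agent is at $v$.

**Problem 2.** Find an independent team policy that minimizes the expected joint cover time $\mathbb E[\max_{v\in\mathcal V}\tau_v]$.

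Let $J^{\rm ind}_m$ be the infimum in Problem 2, and $J^{\rm co}_m$ the infimum over coordinated policies. Let $F_m$ be the infimum of $\max_v\mathbb E[\tau_v]$ over coordinated policies. Then

$$1\le F_m\le J^{\rm co}_m\le J^{\rm ind}_m,\qquad F_m\le D_m. \tag{1}$$

Partitions are forced when independent agents must each decide when to stop and failure is not allowed. Indeed, if agent $i$ visits $v$ before stopping with probability $p_{iv}$, then $\prod_i(1-p_{iv})=0$ requires $p_{iv}=1$ for some $i$. In Problem 2, the agents need not know when the mission is complete.

## IV. Hardness of Partitioning Targets

In this section, we turn a game into an MDP whose targets can be divided usefully only along a good labeling.

### A. From games to MDPs

Fix a constant $\varepsilon\le1/8$ such that $1/\varepsilon$ is a positive integer. Let $m\ge2$ and a game of size $n$ be given.

Choose a prime $q\in[m/\varepsilon,\,2m/\varepsilon]$ and the least $d\ge1$ with $q^d\ge|\Sigma|$. Regard $\Sigma$ as a subset of $\mathbb F_q^d$, and let $\mathcal H$ be the set of affine maps $\chi:\mathbb F_q^d\to\mathbb F_q$. Then $|\mathcal H|\le q^2|\Sigma|$. For uniform $\chi$ and $b\ne b'$, the values $\chi(b)$ and $\chi(b')$ are independent and uniform. We call the elements of $\mathbb F_q$ *colors*.

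Each pair $(e,\chi)\in E\times\mathcal H$ indexes a *pool* of $M$ targets, where

$$N=|E||\mathcal H|,\quad K=(2mN)^{1/\varepsilon},\quad M=2mK,\quad k=NM=K^{1+\varepsilon}. \tag{2}$$

Thus $k=(nm)^{O(1)}$ and $\ln k\ge1/\varepsilon$. Put $T=4k\ln k$.

The other states are $s_0$, the vertices $x\in X$, and the pairs $(e,a)$ with $a\in\Sigma_{x_e}$. The agent moves in *rounds* of four steps.

1. From $s_0$, it moves to $x$ with probability $\deg(x)/|E|$.
2. At $x$, it chooses $a\in\Sigma_x$ and moves to $(e,a)$, where $e$ is a uniform edge at $x$.
3. At $(e,a)$, it chooses a label $b$ with $(a,b)\in\Phi_e$ and a color $c$. It lands on a uniform target of a uniform pool $(e',\chi)$ subject to $y_{e'}=y_e$ and $\chi(b)=c$.
4. From the target, it returns to $s_0$.

The MDP is constructed in time $(nm)^{O(1)}$. The policy that picks actions uniformly verifies Assumption 1, and $\Delta=3$. Under every policy, the edge $e$ in step 2 is uniform on $E$.

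### B. Partitions from labelings

**Proposition 2.** *For every game, $D_1\le(1+4\varepsilon)T$. If the game has value 1, then $D_j\le(1+4\varepsilon)T/j$ for every $j\le m$.*

*Proof.* Let $(a_x),(b_y)$ satisfy all edges. Split the colors into nonempty classes $I_1,\dots,I_j$ of size at most $\lceil q/j\rceil\le(1+\varepsilon)q/j$. Let $P_i$ be the union of the pools $(e,\chi)$ with $\chi(b_{y_e})\in I_i$. Then

$$|P_i|=|I_i|k/q\le z,\qquad z:=(1+\varepsilon)k/j.$$

In each round, agent $i$ follows the labeling and picks a uniform color from $I_i$. Consider a target of $P_i$ in a pool $(e',\chi)$, and put $y=y_{e'}$. The agent lands on it with probability

$$\frac{\deg(y)}{|E|}\cdot\frac1{|I_i|}\cdot\frac{q}{\deg(y)|\mathcal H|M}=\frac1{|P_i|}.$$

Hence some agent is unfinished after $r$ rounds with probability at most $k\exp(-r/z)$. It follows that

$$\mathbb E\big[\max_iC^{P_i}\big]\le4\Big(1+\int_0^\infty\min\{1,k\exp(-r/z)\}\,dr\Big)\le4z(\ln k+2). \tag{3}$$

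The right side is at most $(1+\varepsilon)(1+2\varepsilon)T/j\le(1+4\varepsilon)T/j$.

When $j=1$, the color is uniform on $\mathbb F_q$, so the landing is uniform on $\mathcal V$ whichever admissible labels are used. The bound on $D_1$ therefore holds for every game. ∎

### C. Labelings from partitions

For a set $B$ of pools, let $\rho(B)=|B|/N$. Let $\lambda(B)$ be the largest probability with which a policy lands in a pool of $B$ in one round. Backward induction computes $\lambda(B)$ in polynomial time and shows that a deterministic rule attains it.

For $P\subseteq\mathcal V$, let $B_P$ be the set of pools containing at least $K$ targets of $P$. We first show that a large part can be covered quickly only if the agent can steer toward these pools.

**Proposition 3.** *If $|P|\ge k/m$, then $\rho(B_P)\ge1/(2m)$. If also $\lambda(B_P)\le(1+\varepsilon)\rho(B_P)$, then $D(P)\ge(1-3\varepsilon)T$.*

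*Proof.* The first claim follows from $NM/m\le|P|\le|B_P|M+NK$ and $K=M/(2m)$.

Fix a policy with finite expected cover time. Let $R$ be the round in which it finishes $P$, and let $Z$ count its landings in pools of $B_P$ during rounds $1,\dots,R$. The event $\{R\ge r\}$ is determined before round $r$, so

$$\mathbb E[Z]\le\lambda(B_P)\,\mathbb E[R].$$

We may generate the process by attaching to each pool an independent sequence of uniform targets of that pool. Successive landings in the pool use successive entries. The number of entries needed to see $K$ prescribed targets has mean $\sum_{i=1}^KM/i\ge M\ln K$. Every pool of $B_P$ must use at least that random number of entries, so $\mathbb E[Z]\ge|B_P|M\ln K$. By (2),

$$\mathbb E[R]\ge\frac{\rho(B_P)}{\lambda(B_P)}\,k\ln K\ge\frac{k\ln k}{(1+\varepsilon)^2}.$$

Since $C^P=4R-1$, its mean is at least $(1-2\varepsilon)T-1\ge(1-3\varepsilon)T$. ∎

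Next, we show that steering requires a good labeling.

**Proposition 4.** *If the game has value at most $\delta=\varepsilon^4/(128m^4)$, then $\lambda(B)\le\rho(B)+\varepsilon/(2m)$ for every set $B$ of pools.*

*Proof.* Take a deterministic rule attaining $\lambda(B)$. It chooses $a_x$ at $x$ and $(b_e,c_e)$ at $(e,a_{x_e})$. For $y\in Y$, let $\beta_y(\chi)\in[0,1]$ be the fraction of edges $e'$ at $y$ with $(e',\chi)\in B$. Define

$$\psi_{b,c}(\chi)=q\,\mathbf 1[\chi(b)=c]-1,$$

and take inner products with respect to the uniform distribution on $\mathcal H$. The mean of $\beta_y$ conditioned on $\chi(b)=c$ is $\langle\beta_y,1\rangle+\langle\beta_y,\psi_{b,c}\rangle$. The average of $\langle\beta_{y_e},1\rangle$ over $e\in E$ is $\rho(B)$. Therefore

$$\lambda(B)=\rho(B)+\frac1{|E|}\sum_{e\in E}\langle\beta_{y_e},\psi_{b_e,c_e}\rangle, \tag{4}$$

and each term of the sum is at most 1.

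Put $\eta=\varepsilon/(4m)$. Let $\Lambda_y$ be the set of labels $b$ with $\langle\beta_y,\psi_{b,c}\rangle>\eta$ for some $c$, and fix one such color for each of these labels. The resulting functions $\psi_{b,c}$ are orthogonal by pairwise independence, and each has squared norm $q-1$. Since $\|\beta_y\|\le1$, Bessel's inequality gives $|\Lambda_y|\le q/\eta^2$.

Label $x$ by $a_x$. Label $y$ by a uniform element of $\Lambda_y$, or arbitrarily if $\Lambda_y$ is empty. Because $(a_{x_e},b_e)\in\Phi_e$, an edge with $b_e\in\Lambda_{y_e}$ is satisfied with probability at least $\eta^2/q$. Such edges thus form a fraction at most $\delta q/\eta^2\le\eta$ of $E$. Every other term in (4) is at most $\eta$. Hence $\lambda(B)\le\rho(B)+2\eta$. ∎

### D. The approximation threshold

**Theorem 1.** *The MDP of Section IV-A has $\Delta=3$ and $D_1\le(1+4\varepsilon)T$. Moreover:*

1. *If the game has value 1, then $D_j\le(1+4\varepsilon)T/j$ for all $j\le m$.*
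2. *If the game has value at most $\varepsilon^4/(128m^4)$, then $D_j\ge(1-3\varepsilon)T$ for all $j\le m$.*
3. *A polynomial-time test accepts every partition into at most $m$ parts whose cost is below $(1-3\varepsilon)T$. In case 2, it rejects every partition into at most $m$ parts.*

*Proof.* Proposition 2 gives the bound on $D_1$ and claim 1. The test takes a largest part $P$ and accepts if $\lambda(B_P)>(1+\varepsilon)\rho(B_P)$. By Proposition 3, a rejected partition costs at least $(1-3\varepsilon)T$. In case 2, Proposition 4 and $\rho(B_P)\ge1/(2m)$ show that every partition is rejected. This proves claims 2 and 3. ∎

Claim 3 makes it hard to find a good partition, even for an algorithm that does not report its cost.

**Corollary 1.** *The following hold for Problem 1, already when $\Delta=3$.*

1. *For every fixed $m\ge2$ and $\alpha\in(0,1)$, no polynomial-time algorithm has approximation ratio $(1-\alpha)m$, unless P = NP.*
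2. *When $m$ is part of the input, no polynomial-time algorithm has ratio $(\log k)^c$ for any constant $c$, unless P = NP.*
3. *When $m$ is part of the input, no polynomial-time algorithm has ratio $2^{(\log k)^{1-\alpha}}$ for any $\alpha\in(0,1)$, unless NP has quasi-polynomial-time algorithms.*

*Proof.* For claim 1, choose $\varepsilon$ with $(1-\alpha)(1+4\varepsilon)<1-3\varepsilon$. Apply (G2) with a constant $t$ such that $2^{-t}\le\varepsilon^4/(128m^4)$. Run the supposed algorithm on the resulting MDP and test its output. By Theorem 1, the test accepts exactly when the formula is satisfiable.

For the other claims, fix $\varepsilon=1/16$. The same argument then applies to any ratio at most $m/2$.

For claim 2, take $m=\lceil(\log n)^{c+1}\rceil$ and use (G1) with exponent $4c+5$. The reduction takes polynomial time and $\log k=O(\log n)$. Thus $(\log k)^c\le m/2$ for large $n$.

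For claim 3, fix an integer $r>1/\alpha$. Use (G2) with $t=\lceil\log\ell\rceil^r$ and take $m=\lfloor2^{t/5}\rfloor$. The reduction takes quasi-polynomial time and $\log k=O(t^{1+1/r})$. Hence $(\log k)^{1-\alpha}=o(t)$, and the ratio is at most $m/2$ for large $\ell$. ∎

For $\varepsilon\le\alpha$, these instances satisfy $k\ge m\Delta/\alpha$. On that class, Proposition 1 achieves $(1+\alpha)m$ and Corollary 1 excludes $(1-\alpha)m$.

The construction has three further consequences.

First, (3) bounds the expected maximum of the cover times, which is at least the maximum of their expectations. Corollary 1 therefore also holds for $\mathbb E[\max_iC^{P_i}]$, the objective that [1] approximates by Problem 1.

Second, large action sets are not needed. Replace every choice and every random transition by a binary tree, with all trees padded to the same depth. This multiplies all cover times by a common factor. The resulting MDP has two actions, at most two successors per action, and $\Delta=O(\log k)$.

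Third, hitting times reveal nothing about the good partition. The best probability of landing on a given target in one round is $q/k$, attained by choosing $c=\chi(b)$. Thus $w(u,v)=4k/q$ and $w(s_0,v)=4k/q-1$ for all distinct targets $u,v$. Every partition into equal parts is therefore optimal for the hitting-time surrogate used in [1]. Yet the partition that splits each pool evenly has $\lambda(B_P)=\rho(B_P)=1$ for every part. By Proposition 3, it costs at least $(1-3\varepsilon)T$, even when the game has value 1.

## V. Planning without a Partition

In this section, we solve Problem 2 approximately for a general MDP. A *sortie* is a run of a policy from $s_0$ up to a stopping time. We compute a short sortie that visits every target with probability $\Omega(1/(m\log^2k))$, and let all agents repeat it.

### A. A linear program for sorties

Fix an integer $h\ge2$ and put $\gamma=1-1/h$. After each step, an independent clock ends the sortie with probability $1/h$.

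For a nonempty set $W\subseteq\mathcal V$, we divide sorties into *legs*. Each leg has an *origin* $u\in W\cup\{o\}$, where $o$ is a new symbol for the start of a sortie. The leg begins at $s_u$, where $s_u=u$ for $u\in W$ and $s_o=s_0$. It ends either at another target of $W$ or by the clock. Put $d_u=1$ for $u\in W$ and $d_o=8m$.

We use nonnegative variables $\mu_u(s,a)$ and $g(u,s)$, with $g(u,s)=0$ unless $s\in W\setminus\{u\}$. The constraints are

$$\sum_a\mu_u(s,a)+g(u,s)=d_u\mathbf 1[s=s_u]+\gamma\sum_{s',a}\mu_u(s',a)\mathcal T(s',a,s) \tag{5}$$

for all origins $u$ and states $s$, and

$$\sum_{u\in W\cup\{o\}}g(u,v)=1\quad\text{for all }v\in W. \tag{6}$$

**Proposition 5.** *Suppose that a coordinated policy for $m$ agents has $\mathbb E[\gamma^{\tau_v}]\ge1/8$ for every target $v$. Then (5)–(6) is feasible for every $W$.*

*Proof.* Run this policy. Give each agent an independent clock, so that it is *alive* at time $t$ with probability $\gamma^t$. The clocks do not affect the motion.

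Credit the first visit to $v\in W$ to the lowest-numbered agent present at time $\tau_v$. If that agent is alive, *mark* the visit with probability $1/(8\mathbb E[\gamma^{\tau_v}])$, using a fresh coin. Each $v$ is marked at most once, and with probability exactly $1/8$. Every agent starts with origin $o$. When its visit to $v$ is marked, it changes its origin to $v$ before acting.

Let $\mu_u(s,a)$ be eight times the expected number of occasions on which a living agent with origin $u$ takes action $a$ at $s$. Let $g(u,v)$ be eight times the probability that some agent changes its origin from $u$ to $v$. These numbers are finite, $g(v,v)=0$, and (6) holds.

Now count the occasions on which a living agent is at $s$ with origin $u$. On each, the agent next acts or changes its origin, which gives the left side of (5). On each, it has either just acquired origin $u$ or just arrived. Given the past of the whole team, an agent taking $a$ at $s'$ arrives alive at $s$ with probability $\gamma\mathcal T(s',a,s)$. This gives the right side. ∎

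Conversely, every solution defines legs for a single agent. Let $\nu_u(s)$ be the left side of (5). At $s$, a leg with origin $u$ ends with probability $g(u,s)/\nu_u(s)$ and takes action $a$ with probability $\mu_u(s,a)/\nu_u(s)$. Where $\nu_u(s)=0$, it takes an arbitrary action.

The expected numbers of decisions made at each state solve $\nu=\mathbf 1_{s_u}+\gamma\nu Q$, where $Q$ is the substochastic transition matrix of this rule. The solution is unique because $\gamma<1$, and by (5) it equals $\nu_u/d_u$. The leg therefore ends at $v\in W$ with probability $g(u,v)/d_u$. The clock ends it with probability $g(u,o)/d_u$, where

$$g(u,o):=d_u-\sum_{v\in W}g(u,v).$$

By (6), row $u$ and column $u$ of the matrix $g$ on $W\cup\{o\}$ both sum to $d_u$.

### B. Halving the target set

The legs of one solution may circulate among a few targets for a long time. We repair this by solving the program again on a smaller set.

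**Proposition 6.** *Given a solution for $W$, one can find in polynomial time a set $W'\subseteq W$ with $|W'|\le|W|/2$ and*

$$\sum_{v\in W'\cup\{o\}}\big(g(u,v)+g(v,u)\big)\ge\tfrac12\quad\text{for all }u\in W\setminus W'. \tag{7}$$

*Proof.* Give the pair $\{u,v\}$ weight $g(u,v)+g(v,u)$. Every $u\in W$ has total weight 2 and no loop. Divide $W$ into two sides arbitrarily. While some $u$ has weight above $3/2$ to its own side, move it to the other side. Each move raises the weight between the sides by more than 1, and that weight never exceeds $|W|$. When no move remains, let $W'$ be the smaller side. ∎

> **Algorithm 1: Sortie by repeated halving**
>
> **Input:** $\mathcal M,s_0,\mathcal V,m,h$.
>
> 1. Set $W_1=\mathcal V$.
> 2. For $j=1,2,\dots$, while $W_j\ne\emptyset$: solve (5)–(6) for $W_j$, and report failure if it is infeasible. Call the solution $(\mu^j,g^j)$, and obtain $W_{j+1}$ from Proposition 6.
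> 3. Output the following sortie. Start with origin $o$. At each new origin $u$, draw $j$ uniformly among the levels with $u\in W_j\cup\{o\}$ and run a leg of solution $j$. If the leg ends at a target, that target is the next origin. If the clock ends the leg, the sortie ends.

The number of levels is $L\le1+\log k$, so the algorithm runs in polynomial time.

**Proposition 7.** *If Algorithm 1 does not fail, its sortie visits each target with probability at least $1/(32mL^2)$.*

*Proof.* Extend each $g^j$ by zero to $\mathcal V\cup\{o\}$, and put $G=\sum_jg^j$. Record the end of the sortie as a transition to $o$. The successive origins then form a Markov chain whose transition probabilities from $u$ are proportional to $G(u,\cdot)$. Each row sum of $G$ equals the corresponding column sum, and row $o$ sums to $8mL$.

Fix a target $v$. Let $f(u)$ be the probability that the chain started at $u$ reaches $v$ before $o$, with $f(v)=1$ and $f(o)=0$. The sortie visits $v$ with probability at least

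$$p=\frac1{8mL}\sum_{u}G(o,u)f(u).$$

Put $\phi(u)=\sum_{u'}G(u,u')(f(u)-f(u'))$. This function vanishes outside $\{o,v\}$. Equality of the row and column sums gives $\sum_u\phi(u)=0$, and it also gives the first identity in

$$\frac12\sum_{u,u'}G(u,u')\big(f(u)-f(u')\big)^2=\sum_uf(u)\phi(u)=\phi(v)=-\phi(o)=8mLp. \tag{8}$$

Let $f_j$ be the maximum of $f$ on $W_j\cup\{o\}$, so that $1=f_1\ge\dots\ge f_{L+1}=0$. If $f_j>f_{j+1}$, then $f_j$ is attained in $W_j\setminus W_{j+1}$. By (7), level $j$ contributes at least $(f_j-f_{j+1})^2/4$ to the left side of (8). The Cauchy–Schwarz inequality now gives

$$8mLp\ge\frac14\sum_{j=1}^L(f_j-f_{j+1})^2\ge\frac1{4L}. \qquad∎$$

### C. Independent repetition

**Proposition 8.** *Suppose that a sortie visits each target with probability at least $1/(\kappa m)$, where $\kappa\ge1$. Suppose also that its expected remaining length, given the past, never exceeds $h$. Let $m$ independent agents alternate this sortie with an optimal return to $s_0$. Then*

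$$\mathbb E\big[\max_v\tau_v\big]=O\big((\kappa\log k+\log m)(h+\Delta)\big).$$

*Proof.* Put $\theta=\lceil h+\Delta\rceil$, and let $U$ be the length of one sortie and return. By Markov's inequality, each further $4\theta$ steps complete this cycle with conditional probability at least $3/4$. Thus $\Pr(U>4\theta j)\le4^{-j}$ for all integers $j\ge0$, and $\mathbb E[2^{U/(4\theta)}]\le3$.

For the analysis, group each agent's cycles into epochs of $R=\lceil\kappa\ln(2k)\rceil$ cycles. Define the length of an epoch as the longest time that any agent spends on it. By Jensen's inequality, its mean is at most $4\theta\log(m3^R)$.

An epoch contains $mR$ independent sorties. They miss some target with probability at most $k\exp(-R/\kappa)\le1/2$. Epochs are independent and identically distributed, so the first successful one has expected index at most 2. The joint cover time is at most the sum of the epoch lengths up to that index. Wald's identity bounds its mean by $8\theta\log(m3^R)$. ∎

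**Theorem 2.** *Under Assumption 1, a deterministic polynomial-time algorithm computes one randomized policy such that $m$ agents running it independently have*

$$\mathbb E\big[\max_v\tau_v\big]=O(\log^3k+\log m)\cdot(F_m+\Delta).$$

*By (1), the bound also holds with $J^{\rm co}_m$, $J^{\rm ind}_m$ or $D_m$ in place of $F_m$.*

*Proof.* Run Algorithm 1 for $h=2,4,8,\dots$ until it succeeds. If $h>F_m$, some coordinated policy has $\mathbb E[\tau_v]\le h$ for all $v$. Jensen's inequality then gives $\mathbb E[\gamma^{\tau_v}]\ge\gamma^h\ge1/4$, so the algorithm succeeds by Proposition 5. The final value thus satisfies $h\le2F_m$.

We have $F_m\le k\max_{s,v}w(s,v)$, and these hitting times have polynomial bit length. Hence only polynomially many values of $h$ are tried. Propositions 7 and 8, with $\kappa=32L^2$, give the bound. ∎

The two problems can now be compared on the MDPs of Theorem 1, where $\Delta=3$. Problem 2 has an $O(\log^3k)$-approximation on them, while Problem 1 has no polylogarithmic approximation unless P = NP.

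If returning is slow, additional agents can take the place of repeated sorties.

**Corollary 2.** *Suppose that $m$ coordinated agents have a policy under which each target is visited within $h\ge2$ steps with probability at least $1/2$. Let $\delta\in(0,1)$ and $m'=\lceil32m(1+\log k)^2\ln(2k/\delta)\rceil$. With probability at least $1-\delta$, a team of $m'$ independent agents, each making one sortie of Algorithm 1, visits all targets within $\lceil h\ln(2m'/\delta)\rceil$ steps.*

*Proof.* We have $\mathbb E[\gamma^{\tau_v}]\ge\gamma^h/2\ge1/8$, so Algorithm 1 succeeds. By Proposition 7, some target is missed with probability at most $\delta/2$. A sortie lasts more than $t$ steps with probability at most $\exp(-t/h)$. Hence some sortie exceeds the stated time with probability at most $\delta/2$. ∎

## VI. The Value of Communication

In this section, we show that one logarithmic factor is the exact cost of giving up communication when computation is unrestricted.

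**Theorem 3.** *For $m\le k$, every MDP satisfying Assumption 1 has $J^{\rm ind}_m=O(\log k)(J^{\rm co}_m+\Delta)$. There are MDPs with arbitrarily large $m=k$ for which $\Delta=2$, $J^{\rm co}_m\le12$ and $J^{\rm ind}_m=\Omega(\log k)$.*

*Proof.* Put $h=\lfloor F_m\rfloor+1$, and fix a coordinated policy with $\mathbb E[\tau_v]\le h$ for all $v$. In a sortie, an agent picks one of the $m$ roles uniformly and plays it for $2h$ steps, simulating the other roles privately. By Markov's inequality, the simulated team visits each target with probability at least $1/2$. The agent itself therefore does so with probability at least $1/(2m)$. Proposition 8 with $\kappa=2$ and length bound $2h$ gives the upper bound.

For the lower bound, take $n$ hubs, each with its own block of $d=\lceil4\ln(2n)\rceil$ targets, and let $m=k=nd$. In a round of three steps, an agent moves from $s_0$ to a uniform hub, chooses a target in its block, and returns to $s_0$.

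Coordinated agents choose distinct unvisited targets, so a block is complete after $d$ arrivals. In two rounds, the number of arrivals at a hub is binomial with mean $2d$. By Chernoff's bound, it is below $d$ with probability at most $\exp(-d/4)\le1/(2n)$. Each pair of rounds thus finishes the mission with probability at least $1/2$, and $J^{\rm co}_m\le12$.

Now fix an independent policy and consider $t=\lfloor(\ln k)/8\rfloor$ rounds. Let $p_{iv}$ be the probability that agent $i$ visits $v$ in these rounds. Then $\sum_vp_{iv}\le t$, and $p_{iv}\le t/n\le1/2$ for large $n$. By convexity, the number $Z$ of missed targets satisfies

$$\mathbb E[Z]=\sum_v\prod_i(1-p_{iv})\ge\sum_v\exp\Big(-2\sum_ip_{iv}\Big)\ge k\exp(-2t)\ge k^{3/4}.$$

Replacing one agent's trajectory changes $Z$ by at most $t$. The Efron–Stein inequality gives $\operatorname{Var}(Z)\le kt^2$, so Chebyshev's inequality gives $\Pr(Z=0)\le t^2/\sqrt k$. This tends to zero uniformly over independent policies. Hence $J^{\rm ind}_m=\Omega(\log k)$. ∎

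## VII. Conclusion and Future Work

We proved that, for MDPs with short return time, the approximation threshold for partitioning targets among $m$ agents is exactly $m$. The joint problem, which partitioning was meant to simplify, has a polylogarithmic approximation on the same MDPs. The policy achieving it needs no communication and is the same for every agent.

Several questions remain. The matching upper bound for Problem 1 needs a short return time, and we have not determined the threshold without it. Hardness within a fixed power of $k$ would follow from Theorem 1 and the projection games conjecture [17], but we do not prove it unconditionally. Our hard instances are not planar, so planar gridworlds may admit better partitioning algorithms. Finally, we have not optimized the exponent 3 in Theorem 2. Theorem 3 shows that it cannot fall below 1 against coordinated teams.
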